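# Bounded extremal problems with a boundary layer of interpolation nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best norm-constrained $H^2$ approximation on a subset $I$ of the circle, with values prescribed at interior nodes $z_j$ that become numerous and approach the circle. We assume that the measures $\sum(1-|z_j|)\delta_{z_j}$ tend to a finite measure, whose absolutely continuous part has density $\rho$, and that the squared moduli of the minimal interpolants are uniformly integrable. Along a subsequence, the interpolation conditions then produce a quadratic boundary term of weight $e^{2\rho}-1$, however the nodes are arranged. There is an explicit threshold for the norm constraint: above it the solutions converge weakly, and below it the error tends to infinity. When $I$ is closed, the values have a boundary trace and the nodes have a limiting spectrum, we find the exponential rate of this blow-up at all but countably many levels of the constraint. The rate does depend on the arrangement. Finally, for an analytic field sampled at $n$ independent random nodes with continuously distributed depths of order $1/n$, the critical level of Gaussian noise is $\exp(-\sqrt{c\log n})$, with $c$ explicit.

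**Key-words:** Hardy spaces, bounded extremal problems, pointwise interpolation, homogenization, Blaschke products.

## 1 Introduction

A planar potential can often be measured only along part of the boundary of its domain. Its Cauchy data there give the trace of a holomorphic function, whose recovery is ill-posed. On the unit disk $\mathbb D$, a standard regularization is to approximate the data $f$ on a set $I\subset\mathbb T$ by an $H^2$ function that stays within distance $M$ of a reference $h$ on $J=\mathbb T\setminus I$. Baratchart, Leblond and Ponomarev [4] added interior measurements to this scheme:
$$
E(M)=\min\left\{\|g-f\|^2_{L^2(I)}:\ g\in H^2,\ \ \|g-h\|_{L^2(J)}\le M,\ \ g(z_j)=\omega_j,\ j=1,\dots,N\right\}.\tag{1.1}
$$
They solved (1.1) for a fixed finite set of nodes. Their stability bounds degenerate when the nodes approach each other or the circle. They also asked whether imprecisely located boundary sensors would be better treated as interior ones.

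In (1.1), interior values are imposed exactly, while boundary values are only fitted in mean square. This suggests a question that appears not to have been raised: *what do the exact constraints become when many of them lie just beneath the circle?*

The critical regime is the one in which the Blaschke sum $\sum(1-|z_j|)$ stays bounded, as with $n$ nodes at depth of order $1/n$. Let $\rho$ be its limiting density on the circle. Under a uniform integrability assumption, both integrals in (1.1) acquire a term
$$
(e^{2\rho}-1)\,|g-p|^2,
$$
where $p$ is an effective boundary value of the interior data (Theorem 1). If the $\omega_j$ are samples of a function holomorphic near $\mathbb T$, the assumption holds automatically and $p$ is that function. No separation of the nodes is then needed.

Each problem (1.1) is solvable for every $M>0$, but the limit problem has a threshold $M_*$. Below it, for closed $I$ and under the assumptions of Theorem 2, the growth rate of the error is determined by the distribution of the Fourier coefficients of the Blaschke product. This rate can jump at $M_*$ for equispaced nodes, and it tends to zero there for independent random nodes. For random nodes with continuously distributed depths, we also find how much noise the limit tolerates (Theorem 3).

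Problem (1.1) without nodes goes back to [1, 3, 15]. Its asymptotics as $M\to\infty$ are in [2], weighted versions in [17], and pointwise boundary constraints in [5]. Our extra term is an analogue of the "strange term" of Cioranescu and Murat [9], and Theorem 1 is modelled on the compactness theorem for relaxed Dirichlet problems [10]; see [6] for recent work on point interactions. In the classical perforated domain, the coefficient is a density of capacity, whereas here it is exponential in the density of nodes. The underlying convergence of model space kernels to a de Branges–Rovnyak kernel is elementary (see [20] for these spaces). Random interpolating sequences are studied in [8, 14, 19], which give conditions for one infinite sequence to be almost surely interpolating. Our random nodes are not uniformly separated, and we need the precise size of the resulting instability.

Section 2 collects background material. Section 3 derives the limit problem, and Section 4 identifies its data. Section 5 treats the blow-up below the threshold, and Section 6 the effect of noise. Section 7 contains concluding remarks.

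## 2 Background on Hardy spaces and layers of nodes

We refer to [12] for Hardy spaces. Let $m$ be normalized Lebesgue measure on $\mathbb T$. We write $\|\cdot\|$ and $\|\cdot\|_A$ for the norms of $L^2(m)$ and $L^2(A,m)$, and $\rightharpoonup$ for weak convergence. The orthogonal projections onto $H^2$ and $\bar H^2_0=L^2\ominus H^2$ are $P_+$ and $P_-$. The sets $I,J$ are measurable and of positive measure, and $F\in L^2$ equals $f$ on $I$ and $h$ on $J$.

The pseudo-hyperbolic distance $d(a,z)=|z-a|/|1-\bar az|$ satisfies
$$
1-d(a,z)^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2},\qquad
\int\big(1-d(a,r\zeta)^2\big)\,dm(\zeta)=\frac{(1-|a|^2)(1-r^2)}{1-r^2|a|^2}.\tag{2.1}
$$
The last quantity is at most $\min(1-|a|^2,\,1-r^2)$.

For each $n$ we are given distinct nodes $z_{n,j}\in\mathbb D\setminus\{0\}$ and values $\omega_{n,j}\in\mathbb C$, $1\le j\le N_n$. For every $M>0$, problem (1.1) has a unique solution, with or without nodes [3], [4, Th. 1]. We call it $g_n$, and denote the minimum by $E_n(M)$.

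Let $b_n$ be the Blaschke product with these zeros, normalized by $b_n(0)>0$. Let $\psi_n$ be the $H^2$ interpolant of least norm. The interpolants form the set $\psi_n+b_nH^2$, and $\psi_n\perp b_nH^2$. Hence, for any interpolant $\tilde\psi_n$,
$$
\eta_n:=\bar b_n\psi_n=P_-(\bar b_n\tilde\psi_n)\in\bar H_0^2.\tag{2.2}
$$
If $g=\psi_n+b_nu$, then on $\mathbb T$
$$
|g-F|=|u-X_n|,\qquad X_n:=\bar b_nF-\eta_n.\tag{2.3}
$$

The next lemma is a simple form of compensated compactness.

**Lemma 1.** *Let $\bar v_n\in H^2$ and $v_n\rightharpoonup0$. Then $\|P_+(\varphi v_n)\|\to0$ in each of the following cases:*

*(i) $\sup_n\|v_n\|_\infty<\infty$ and $\varphi\in L^2$;*

*(ii) the functions $|v_n|^2$ are uniformly integrable and $\varphi\in L^\infty$.*

*The same holds for $P_-$ when $v_n\in H^2$.*

*Proof.* If $\varphi$ is a trigonometric polynomial, the projections lie in a fixed finite-dimensional space and tend weakly to zero. In general, the Fejér means $\varphi_k$ of $\varphi$ satisfy $\sup_n\|(\varphi-\varphi_k)v_n\|\to0$. In case (i) this is because they converge in $L^2$, and in case (ii) because they converge boundedly in measure. ∎

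We say that the nodes form a **layer** of mass $\sigma$ if $\min_j|z_{n,j}|\to1$ and
$$
\sum_j(1-|z_{n,j}|)\,\delta_{z_{n,j}}\longrightarrow\sigma=\rho\,m+\sigma_s
$$
weak-$*$ on $\overline{\mathbb D}$. Here $\sigma$ is a finite measure on $\mathbb T$ and $\sigma_s$ is its singular part. Every finite positive measure occurs: approximate it by $n$ equal atoms at distinct points, and move each atom inward by its mass.

**Lemma 2.** *For a layer, $b_n$ converges locally uniformly in $\mathbb D$, and weak-$*$ in $L^\infty$, to*
$$
\beta(z)=\exp\Big(-\int\frac{\xi+z}{\xi-z}\,d\sigma(\xi)\Big).
$$
*In particular, $|\beta|=e^{-\rho}$ a.e. on $\mathbb T$.*

*Proof.* This is classical. By (2.1), for fixed $z$ and uniformly as $|a|\to1$,
$$
-\log d(a,z)\sim(1-|a|)\frac{1-|z|^2}{|1-\bar az|^2}.
$$
Thus $|b_n|\to|\beta|$ in $\mathbb D$. Normality and $b_n(0)>0$ give $b_n\to\beta$. The Fourier coefficients therefore converge, and $\|b_n\|_\infty=1$. ∎

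We denote by $S$ the inner factor of $\beta$, so that $S=1$ when $\sigma_s=0$.

## 3 The limit problem and its solution

We assume that the following limits exist:
$$
\psi_n\rightharpoonup\psi\ \text{ and }\ \eta_n\rightharpoonup\eta\ \text{ in }L^2,\qquad|\psi_n|^2\rightharpoonup q\ \text{ in }L^1.\tag{3.1}
$$
By the Dunford–Pettis theorem, (3.1) holds along a subsequence whenever the $|\psi_n|^2$ are uniformly integrable. By (2.2) and M. Riesz's theorem, this is the case if the data have interpolants bounded in some $H^s$ with $s>2$.

**Theorem 1.** *Consider a layer whose data satisfy (3.1). There are a measurable function $p$ and a function $\nu\ge0$, independent of $I,f,h,M$, with $(1-e^{-2\rho})|p|^2+\nu\in L^1$, such that the following holds. Put*
$$
\mathcal E_A(g)=\int_A\Big(|g-F|^2+(e^{2\rho}-1)|g-p|^2+\nu\Big)dm,\qquad
M_*^2=\int_J\Big((1-e^{-2\rho})|h-p|^2+\nu\Big)dm.
$$

*(i) If $M>M_*$, the problem*
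$$
\min\big\{\mathcal E_I(g):\ g\in\psi+SH^2,\ \ \mathcal E_J(g)\le M^2\big\}\tag{3.2}
$$
*has a unique solution $g_\infty$. Moreover, $g_n\rightharpoonup g_\infty$ in $H^2$ and $E_n(M)\to\mathcal E_I(g_\infty)<\infty$.*

*(ii) If $0<M<M_*$, then $E_n(M)\to\infty$.*

When $\sigma$ is absolutely continuous, $\psi+SH^2=H^2$, and no exact constraint remains in (3.2). We prove the theorem in three steps.

### 3.1 Energy of the oscillations

For $\varphi\in L^2$, set $r_n(\varphi)=(\bar b_n-\bar\beta)\varphi-(\eta_n-\eta)$. Expanding the products and using $|b_n|=1$ and $b_n\eta_n=\psi_n$, we obtain
$$
\begin{aligned}
|b_n-\beta|^2&\to1-|\beta|^2&&\text{weak-}*\text{ in }L^\infty,\\
(b_n-\beta)(\eta_n-\eta)&\rightharpoonup\psi-\beta\eta&&\text{in }L^2,\\
|\eta_n-\eta|^2&\rightharpoonup q-|\eta|^2&&\text{in }L^1.
\end{aligned}
$$
Hence $|r_n(\varphi)|^2$ converges weakly in $L^1$ to
$$
Q(\varphi)=(1-|\beta|^2)|\varphi|^2-2\operatorname{Re}\big(\bar\varphi(\psi-\beta\eta)\big)+q-|\eta|^2.
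$$
Let $\varphi$ run over a countable dense set of constants. We see that at almost every point of $\mathbb T$, $Q$ is a nonnegative quadratic function on $\mathbb C$. Completing the square defines $p$ and $\nu\ge0$ with
$$
\psi-\beta\eta=(1-|\beta|^2)p,\qquad Q(\varphi)=(1-|\beta|^2)|\varphi-p|^2+\nu.\tag{3.3}
$$
Where $|\beta|=1$, nonnegativity forces $\psi=\beta\eta$, and the value of $p$ is immaterial. The integrability claimed in the theorem is that of $Q(0)$. Note also that $M_*^2=\int_JQ(F)\,dm$.

Put $X=\bar\beta F-\eta$ and $r_n=r_n(F)$. Then $X_n=X+r_n$ and $r_n\rightharpoonup0$. For $A=I$ or $J$, Lemma 1 gives $\|P_+(\mathbf 1_Ar_n)\|\to0$. Indeed, case (i) applies to $\bar b_n-\bar\beta$, and case (ii) applies to $\eta_n-\eta$, because a weakly convergent sequence in $L^1$ is uniformly integrable.

Thus $\langle u_n-X,\mathbf 1_Ar_n\rangle\to0$ for *every* bounded sequence $(u_n)$ in $H^2$. For such sequences,
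$$
\|u_n-X_n\|_A^2=\|u_n-X\|_A^2+\int_AQ(F)\,dm+o(1).\tag{3.4}
$$

### 3.2 Convergence of the solutions

Write $g_n=\psi_n+b_nu_n$. By (2.3), $\|u_n-X_n\|^2\le E_n(M)+M^2$. If $E_n(M)$ is bounded along a subsequence, then so is $u_n$, and (3.4) with $A=J$ gives $M\ge M_*$. This proves (ii).

Now let $s_0=M^2-M_*^2>0$. For $s>0$, consider the problem without nodes
$$
\Theta(s)=\min\big\{\|u-X\|_I^2:\ u\in H^2,\ \|u-X\|_J^2\le s\big\}.\tag{3.5}
$$
The function $\Theta$ is finite and convex, hence continuous. If $s<s_0$ and $u$ solves (3.5), then $\psi_n+b_nu$ is admissible in (1.1) for large $n$, by (3.4). Letting $s\uparrow s_0$, we get
$$
\limsup E_n(M)\le\Theta(s_0)+\int_IQ(F)\,dm.\tag{3.6}
$$
In particular, $(u_n)$ is bounded.

By (3.4), (3.6) and weak lower semicontinuity, every weak cluster point $u$ of $(u_n)$ satisfies $\|u-X\|_J^2\le s_0$ and $\|u-X\|_I^2\le\Theta(s_0)$. It is therefore the unique solution $u_\infty$ of (3.5) at $s_0$. Hence $u_n\rightharpoonup u_\infty$, and (3.4) shows that $E_n(M)$ tends to the right-hand side of (3.6). The sequence $g_n$ is bounded in $H^2$ and converges pointwise in $\mathbb D$, hence weakly, to $g_\infty=\psi+\beta u_\infty$.

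### 3.3 Identification of the limit

Let $g=\psi+\beta u$ with $u$ measurable, and put $t=|\beta|^2=e^{-2\rho}$. By (3.3),
$$
\beta(u-X)=g-tF-(1-t)p.
$$
Divide the identity
$$
|g-tF-(1-t)p|^2+t(1-t)|F-p|^2=t|g-F|^2+(1-t)|g-p|^2
$$
by $t$ and add $\nu$. This gives
$$
|u-X|^2+Q(F)=|g-F|^2+(e^{2\rho}-1)|g-p|^2+\nu.\tag{3.7}
$$
Suppose that $g\in\psi+SH^2$ and $\mathcal E_{\mathbb T}(g)<\infty$. Then $u=(g-\psi)/\beta$ belongs to the Smirnov class and, by (3.7), to $L^2$. So $u\in H^2$. Conversely, each $u\in H^2$ gives such a $g$. The substitution $g=\psi+\beta u$ thus turns (3.2) into (3.5) with $s=s_0$, and the proof is complete. ∎

**Remark 1.** The proof also shows how to compute $g_\infty$. One solves a single problem without nodes, namely (3.5), to which the Toeplitz formulas of [1, 3] apply.

## 4 Choice of interior data

We say that the data on a layer have **trace** $p\in L^2$ if $\eta_n-\bar b_np$ converges in $L^2$ norm. If $v$ is the limit, then
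$$
\psi_n=p+b_nv+o(1),\qquad X_n=\bar b_n(F-p)-v+o(1)\qquad\text{in }L^2.\tag{4.1}
$$
So (3.1) holds along the whole sequence, and $r_n(\varphi)=(\bar b_n-\bar\beta)(\varphi-p)+o(1)$. Consequently, *Theorem 1 holds with this $p$ and with $\nu=0$.*

**Proposition 1.** *Consider any layer.*

*(a) If $p$ is holomorphic near $\mathbb T$ and $\omega_{n,j}=p(z_{n,j})$ for large $n$, the data have trace $p$.*

*(b) Suppose that $\inf_{n,j}\prod_{k\ne j}d(z_{n,j},z_{n,k})>0$. If $p\in C(\mathbb T)$ and $\max_j\big|\omega_{n,j}-p(z_{n,j}/|z_{n,j}|)\big|\to0$, the data have trace $p$.*

*(c) Every $p$ with $e^\rho p\in L^2$ is the trace of some data on the layer.*

*Proof.* We first give a criterion. Suppose that there are interpolants of the form $p-b_nk_n+o(1)$, where $k_n\in\bar H_0^2$ converges in norm. By (2.2),
$$
\eta_n-\bar b_np=-P_+(\bar b_np)-k_n+o(1).
$$
This converges by Lemma 1, so the data have trace $p$.

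(a) We use Hermite's interpolation formula, as in [21]. Fix $r<1$ such that $p$ is holomorphic near $\{r\le|z|\le1\}$. For large $n$, all nodes lie in $|z|>r$. The negative powers in the Laurent series of $p/b_n$ on $|z|=r$ sum to
$$
k_n(z)=\frac1{2\pi i}\oint_{|\xi|=r}\frac{p(\xi)\,d\xi}{b_n(\xi)(z-\xi)},\qquad|z|>r.
$$
Near $|z|=r$, the function $p-b_nk_n$ is $b_n$ times a power series. It therefore extends holomorphically to $\overline{\mathbb D}$, and it equals $p$ at the nodes. Since $\beta$ has no zeros, Lemma 2 shows that $k_n$ converges uniformly on $\mathbb T$. The criterion applies.

(b) By Carleson's interpolation theorem [7], any values at these nodes satisfy $\|\eta_n\|\le C\max_j|\omega_{n,j}|$, with $C$ independent of $n$. Choose a Laurent polynomial $\tilde p$ with $|p-\tilde p|<\varepsilon$ on $\mathbb T$, and let $\tilde\eta_n$ correspond to the values $\tilde p(z_{n,j})$. By linearity,
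$$
\limsup\big\|(\eta_n-\bar b_np)-(\tilde\eta_n-\bar b_n\tilde p)\big\|\le(C+1)\varepsilon.
$$
By (a), and since $\varepsilon$ is arbitrary, $\eta_n-\bar b_np$ is a Cauchy sequence.

(c) Let $k=P_-(p/\beta)$, so that $p-\beta k=\beta P_+(p/\beta)\in H^2$. By Lemma 1, $P_-(p-b_nk)\to0$. The values of $P_+(p-b_nk)$ at the nodes thus satisfy the criterion. ∎

Theorem 1 has the following consequence for the question of [4] about boundary sensors.

**Corollary 1.** *Let $\sigma=\rho_0\mathbf 1_Im$ with $\rho_0$ constant, and suppose that the data have a trace equal to $f$ on $I$. For every $M>0$, $g_n$ converges weakly to the solution of the problem without nodes, and $E_n(M)$ tends to $e^{2\rho_0}$ times the minimum of that problem.*

*Proof.* Here $S=1$, $M_*=0$, $\mathcal E_I(g)=e^{2\rho_0}\|g-f\|_I^2$ and $\mathcal E_J(g)=\|g-h\|_J^2$. ∎

Thus a uniform layer that repeats the boundary measurements leaves the limiting reconstruction unchanged and multiplies the error.

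**Remark 2.** The term $\nu$ records oscillation of the values. For a constant $\rho>0$, define the **regular layer** by
$$
z_{n,j}=e^{(-\rho+2\pi ij)/n}\quad(1\le j\le n),\qquad b_n=\frac{a-z^n}{1-az^n},\qquad a=e^{-\rho}.\tag{4.2}
$$
Its mass is $\rho m$. For even $n$ and $\omega_{n,j}=(-1)^j$, we have $\psi_n=a^{-1/2}(1-a^2)z^{n/2}/(1-az^n)$. Hence $\psi=\eta=p=0$ and $\nu=q=2\sinh\rho$.

## 5 Blow-up estimates

From now on, the index $n$ also fixes a length scale $1/n$. Finite measures converge *narrowly* if their integrals against bounded continuous functions converge. We use Bernstein's theorem on completely monotone functions, and the continuity theorems for Laplace and Fourier transforms [11].

### 5.1 The spectrum of a layer

A layer has **spectrum** $(\mu_\zeta)_{\zeta\in\mathbb T}$, a measurable family of probability measures on $[0,\infty)$, if for every rational $s\ge0$
$$
|b_n(e^{-s/n}\zeta)|^2\longrightarrow\int e^{-2sx}\,d\mu_\zeta(x)\qquad\text{weak-}*\text{ in }L^\infty.\tag{5.1}
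$$
This is a version of the semiclassical measure [13] of the sequence $b_n$.

For $v\in L^2$, put $\Sigma_n[v]=\sum_k|\hat v(k)|^2\delta_{k/n}$ and $R_tv(\zeta)=v(e^{it}\zeta)$. Then
$$
\int e^{itx}\,d\Sigma_n[v]=\langle R_{t/n}v,v\rangle,\qquad
\int e^{-2sx}\,d\Sigma_n[v]=\|v(e^{-s/n}\,\cdot)\|^2\quad\text{if }v\in H^2.\tag{5.2}
$$

**Lemma 3.** *A layer with $N_n=O(n)$ has a spectrum along a subsequence.*

*Proof.* Extract weak-$*$ limits $L(s,\zeta)$ of the left-hand side of (5.1) for all rational $s\ge0$. For a polynomial $\varphi$, formula (5.2) with $v=b_n\varphi$ shows that $\int|\varphi|^2L(s,\cdot)\,dm$ is a limit of Laplace transforms of positive measures. Its successive differences in $s$, with rational steps, therefore alternate in sign. The functions $|\varphi|^2$ are dense in the positive cone of $L^1$, so the same holds for $L(\cdot,\zeta)$, for almost every $\zeta$.

By (2.1), $\int(1-L(s,\cdot))\,dm\le2s\limsup N_n/n$. Hence $L(0+,\zeta)=1$ a.e. Being monotone and convex, $L(\cdot,\zeta)$ extends continuously to $[0,\infty)$, and Bernstein's theorem provides $\mu_\zeta$. ∎

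**Lemma 4.** *Let $\theta_n$ lie in the unit ball of $H^\infty$. Suppose that (5.1) holds for $\theta_n$, for all rational $s\ge0$, with measures $\mu_\zeta$ of mass at most one. Then $\Sigma_n[\theta_n]\to\int\mu_\zeta\,dm(\zeta)$ narrowly, and for each real $t$*
$$
\bar\theta_n\,R_{t/n}\theta_n\longrightarrow\int e^{itx}\,d\mu_\zeta(x)\qquad\text{weak-}*\text{ in }L^\infty.
$$

*Proof.* Let $\varphi$ be a polynomial. By (5.2), the Laplace transforms of $\Sigma_n[\theta_n\varphi]$ tend to that of $\int|\varphi(\zeta)|^2\mu_\zeta\,dm(\zeta)$ at all nonnegative rational points. By monotonicity they converge on all of $[0,\infty)$, so the measures converge narrowly. Taking Fourier transforms, and using that $R_{t/n}\varphi\to\varphi$ uniformly, we obtain the second assertion tested against $|\varphi|^2$. These functions span a dense subspace of $L^1$. ∎

### 5.2 The exponential rate

The geometry of $I$ enters through the normal derivative of its harmonic measure,
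$$
\kappa(\zeta)=2\int_I\frac{dm(\xi)}{|\xi-\zeta|^2}\ \ge\ \frac{m(I)}2.
$$
If $I$ is closed, then $\kappa$ is finite on $J$.

**Theorem 2.** *Assume that $\kappa<\infty$ a.e. on $J$, that the layer has spectrum $(\mu_\zeta)$, and that the data have trace $p$. For $\tau\ge0$, put*
$$
D(\tau)=\int_J|h-p|^2\,\mu_\zeta\big((\tau\kappa(\zeta),\infty)\big)\,dm(\zeta).
$$
*Then, for $\tau,M>0$,*
$$
D(\tau)<M^2\ \Rightarrow\ \limsup\frac{\log E_n(M)}{2n}\le\tau,\qquad
D(\tau)>M^2\ \Rightarrow\ \liminf\frac{\log E_n(M)}{2n}\ge\tau.\tag{5.3}
$$
*If $0<M<M_*$, and $M^2$ is not among the at most countably many values that $D$ takes on a whole interval, then*
$$
\lim_{n\to\infty}\frac{\log E_n(M)}{2n}=\inf\{\tau>0:\ D(\tau)\le M^2\}.\tag{5.4}
$$

*Proof.* The function $D$ is nonincreasing and tends to zero at infinity. By monotonicity, it suffices to prove (5.3) when $\tau$ is a continuity point of $D$.

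We use a quenching function as in [3, 4], with exponent proportional to $n$. Let $U$ be the Poisson integral of $\mathbf 1_I$, and let $\Psi_n$ be an outer function with $|\Psi_n|=e^{-\tau nU}$. Since $\Psi_nH^2=H^2$, (2.3) gives
$$
V_n:=\min_{g\in\psi_n+b_nH^2}\Big(e^{-2\tau n}\|g-f\|_I^2+\|g-h\|_J^2\Big)=\|P_-(\Psi_nX_n)\|^2.
$$
We claim that $V_n\to D(\tau)$.

We first find the local frequency of $\Psi_n$. By monotone convergence,
$$
\frac{r\,U(r\zeta)}{1-r^2}=\int_I\frac{dm(\xi)}{(1-r)^2/r+|\xi-\zeta|^2}\longrightarrow\frac{\kappa(\zeta)}2\qquad(r\uparrow1).
$$
Also $U(r\zeta)\to1$ a.e. on $I$. Hence, for every $s\ge0$,
$$
|\Psi_n(e^{-s/n}\zeta)|^2\to\mathbf 1_J(\zeta)\,e^{-2s\tau\kappa(\zeta)}\quad\text{a.e.}
$$
Fix $t\in\mathbb R$. By Lemma 4, $A_n=\bar\Psi_nR_{t/n}\Psi_n$ tends weakly to $\mathbf 1_Je^{it\tau\kappa}$. Since $\|A_n\|^2\le\|\Psi_n\|^2\to m(J)$, the convergence holds in $L^2$ norm, and hence boundedly in measure.

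Put $\varphi=F-p$. It follows that $A_n\bar\varphi R_{t/n}\varphi\to\mathbf 1_Je^{it\tau\kappa}|\varphi|^2$ in $L^1$. By Lemma 4 again, $B_n=\bar b_nR_{t/n}b_n$ tends weak-$*$ to $\int e^{itx}d\mu_\zeta(x)$. Therefore
$$
\int e^{itx}\,d\Sigma_n[\Psi_n\bar b_n\varphi]=\int A_n\bar B_n\,\bar\varphi R_{t/n}\varphi\,dm
\longrightarrow\int_J|h-p|^2\int e^{it(\tau\kappa(\zeta)-x)}\,d\mu_\zeta(x)\,dm(\zeta).
$$
By Lévy's theorem, $\Sigma_n[\Psi_n\bar b_n\varphi]$ converges narrowly to the image of $\mathbf 1_J|h-p|^2\,d\mu_\zeta\,dm$ under $(\zeta,x)\mapsto\tau\kappa(\zeta)-x$. This image gives mass $D(\tau)$ to $(-\infty,0)$. It has no atom at $0$, because $D$ is continuous at $\tau$. Hence
$$
\|P_-(\Psi_n\bar b_n\varphi)\|^2\to D(\tau).
$$
Finally, $\Psi_n\rightharpoonup0$, so Lemma 1 gives $P_-(\Psi_nv)\to0$ for the function $v$ in (4.1). The claim now follows from (4.1).

If $D(\tau)<M^2$, then for large $n$ the minimizer defining $V_n$ is admissible in (1.1), and it gives $E_n(M)\le M^2e^{2\tau n}$. If $D(\tau)>M^2$, we test $V_n$ with $g_n$ and get $E_n(M)\ge(V_n-M^2)e^{2\tau n}$. This proves (5.3).

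Formula (5.4) follows from (5.3). When the infimum is zero, the lower bound comes from Theorem 1(ii). ∎

### 5.3 Regular and random layers

A **random layer** has nodes $z_{n,j}=e^{-y_j/n+i\theta_j}$, $1\le j\le n$, where all the $y_j$ and $\theta_j$ are independent. The $\theta_j$ are uniform on $[0,2\pi)$, and the $y_j$ are copies of a variable $y$ with values in $[y_-,y_+]\subset(0,\infty)$. By the law of large numbers, this is almost surely a layer of mass $\rho m$, with $\rho=\mathbb Ey$.

For data with the same trace, a regular and a random layer with the same $\rho$ have the same threshold and the same limit above it. They differ below it.

**Proposition 2.** *Both layers have a spectrum $\mu$ independent of $\zeta$, almost surely in the random case. For the regular layer,*
$$
\mu((t,\infty))=(1-e^{-2\rho})\,e^{-2\rho\lfloor t\rfloor},\qquad t\ge0.\tag{5.5}
$$
*For the random layer, $\mu$ is the compound Poisson law with Lévy measure $\mathbb E[4y^2e^{-2yx}]\,dx$ on $(0,\infty)$.*

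*Proof.* In the regular case,
$$
b_n=a-(1-a^2)\sum_{k\ge1}a^{k-1}z^{nk}.
$$
The left-hand side of (5.1) is a fixed continuous function of $\zeta^n$, so it converges weak-$*$ to its mean. Thus $\mu=a^2\delta_0+(1-a^2)^2\sum_{k\ge1}a^{2k-2}\delta_k$, which gives (5.5).

In the random case, independence and (2.1) give
$$
\mathbb E|b_n(e^{-s/n}\zeta)|^2=\Big(1-\frac2n\,\mathbb E\frac{sy}{s+y}+o\big(\tfrac1n\big)\Big)^n\longrightarrow\exp\Big(-\mathbb E\frac{2sy}{s+y}\Big).
$$
The limit is the required Laplace transform, because
$$
\frac{2sy}{s+y}=\int_0^\infty(1-e^{-2sx})\,4y^2e^{-2yx}\,dx.
$$
Let $\varphi$ be real and continuous. By (2.1), changing one node changes $\int\varphi\,|b_n(e^{-s/n}\cdot)|^2dm$ by at most $4y_+\|\varphi\|_\infty/n$. By the bounded differences inequality [18], any fixed deviation of this integral from its mean has probability exponentially small in $n$. We conclude by the Borel–Cantelli lemma, applied for rational $s$ and a countable dense set of $\varphi$. ∎

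Suppose that the assumptions of Theorem 2 hold and that $M_*>0$. For a random layer, $\mu$ has an atom $e^{-2\rho}$ at zero and a positive density on $(0,\infty)$. So $D$ decreases continuously and strictly from $M_*^2$ to $0$. The limit (5.4) then exists for every $M\in(0,M_*)$, and tends to zero as $M\uparrow M_*$.

For the regular layer,
$$
D(\tau)=(1-e^{-2\rho})\int_J|h-p|^2\,e^{-2\rho\lfloor\tau\kappa\rfloor}\,dm.
$$
Let $\kappa_1$ be the essential supremum of $\kappa$ on $\{\zeta\in J:h\ne p\}$. If $\kappa_1<\infty$, then $D=M_*^2$ on $[0,1/\kappa_1)$. The error is then bounded for each $M>M_*$, but is at least $\exp((2/\kappa_1-o(1))n)$ for each $M<M_*$. No homogeneous layer with the same mass and number of nodes has a larger jump.

**Proposition 3.** *Under the assumptions of Theorem 2, let $N_n=n$, let $\sigma=\rho m$ with $\rho>0$ constant, and let $\mu_\zeta=\mu$ be independent of $\zeta$. If $M_*>0$, then*
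$$
\lim_{M\uparrow M_*}\ \limsup_{n\to\infty}\frac{\log E_n(M)}{2n}\le\frac1{\kappa_1},
$$
*with equality for the regular layer.*

*Proof.* Let $K=H^2\ominus b_nH^2$, and let $T$ be the backward shift on $K$. Its eigenvalues are the $\bar z_{n,j}$. The projection onto $K$ satisfies $\|P_Kz^i\|^2=\sum_{k>i}|\hat b_n(k)|^2$. Sum over $0\le i<l$, and compute the same sum in an orthonormal basis of $K$. With the Hilbert–Schmidt norm, this gives
$$
\sum_k\min(k,l)\,|\hat b_n(k)|^2=n-\|T^l\|_{HS}^2\le n-\sum_j|z_{n,j}|^{2l}\le n\big(1-b_n(0)^{2l/n}\big).
$$
The last step is the arithmetic–geometric mean inequality.

Take $l=\lfloor tn\rfloor$. Since $\Sigma_n[b_n]\to\mu$ and $b_n(0)\to e^{-\rho}$, we obtain $\int\min(x,t)\,d\mu\le1-e^{-2\rho t}$. By strict concavity of the right-hand side,
$$
\mu((t,\infty))\le\frac{1-e^{-2\rho t}}t<1-e^{-2\rho}\qquad(t>1).
$$
Narrow convergence also gives $\mu(\{0\})\ge e^{-2\rho}$. Hence $D(\tau)<M_*^2$ whenever $\tau>1/\kappa_1$, and (5.3) yields the inequality. For the regular layer, equality was shown above when $\kappa_1<\infty$, and follows from Theorem 1(ii) otherwise. ∎

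## 6 Stability under measurement noise

For the regular layer,
$$
\prod_{k\ne j}d(z_{n,j},z_{n,k})=(1-|z_{n,j}|^2)\,|b_n'(z_{n,j})|\to\rho/\sinh\rho.
$$
By Proposition 1(b), errors in the values that tend to zero uniformly do not affect a continuous trace. Random layers contain clusters, and the noise must then decay at a definite speed.

**Theorem 3.** *Consider a random layer in which $y$ has a continuous density $\lambda$, compactly supported in $(0,\infty)$. Put $c=\max_y2y^2\lambda(y)$. Let $p$ be holomorphic near $\mathbb T$, and let*
$$
\omega_{n,j}=p(z_{n,j})+\varepsilon_nG_j,\qquad\varepsilon_n=e^{-\gamma\sqrt{\log n}},\quad\gamma\ge0,
$$
*where the $G_j$ are independent standard complex Gaussian variables, independent of the nodes. Let $M_*$ be the threshold for the noiseless data.*

*(i) Suppose that $\gamma>\sqrt c$. For $M>M_*$, the quantities $E_n(M)$ and $g_n(z)$, $z\in\mathbb D$, converge in probability to their noiseless limits. If $\kappa<\infty$ a.e. on $J$ and $0<M<M_*$, then (5.4) holds in probability.*

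*(ii) Suppose that $\gamma<\sqrt c$. Then $E_n(M)\to\infty$ in probability, for every $M>0$.*

*Proof.* Write $z_j=z_{n,j}$ and $L=\log n$. Let $\ell_j$ be the minimal interpolant of the data equal to $1$ at $z_j$ and $0$ at the other nodes. Dividing by the Blaschke product of those other nodes, we find
$$
\|\ell_j\|^2=(1-|z_j|^2)\prod_{k\ne j}d(z_j,z_k)^{-2}.\tag{6.1}
$$
Moreover, $\psi_n=\sum_j\omega_{n,j}\ell_j$.

We use the Möbius-invariant measure $dA/(\pi(1-|z|^2)^2)$, where $dA$ is area. With respect to it, a node has density
$$
2n\sinh^2(y/n)\,\lambda(y)=\frac{2y^2\lambda(y)+o(1)}n,\qquad|z|=e^{-y/n},\tag{6.2}
$$
uniformly in $y$. For every $a\in\mathbb D$, the image of the invariant measure under $z\mapsto u=d(a,z)^2$ is $du/(1-u)^2$.

*Result (i).* Choose $\sqrt c<\sqrt{c'}<\gamma'<\gamma$. By (6.2), there is $u_0>0$ such that, for large $n$ and all $a\in\mathbb D$, the variable $u=d(a,z_k)^2$ has density at most $c'/n$ on $(0,u_0)$. By (2.1), $\mathbb E(1-u)\le2y_+/n$. For $0<\alpha<1$ and $u\ge u_0$, we have $u^{\alpha-1}-1\le(1-u)/u_0$. Therefore
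$$
\mathbb E\,u^{\alpha-1}\le1+\frac1n\Big(\frac{c'}\alpha+\frac{2y_+}{u_0}\Big).
$$
Put $T_n=\sum_j\|\ell_j\|^2$. Using subadditivity of $x^{1-\alpha}$, and conditioning on $z_j$ in (6.1), we get
$$
\mathbb E\,T_n^{1-\alpha}\le n\Big(\frac{2y_+}n\Big)^{1-\alpha}\exp\Big(\frac{c'}\alpha+\frac{2y_+}{u_0}\Big)\le C\exp\Big(\alpha L+\frac{c'}\alpha\Big),
$$
with $C$ independent of $\alpha$ and $n$. Take $\alpha=\sqrt{c'/L}$. Markov's inequality gives $\mathbb P(T_n>e^{2\gamma'\sqrt L})\to0$, so $\varepsilon_n^2T_n\to0$ in probability.

Given the nodes, $\varepsilon_n^2T_n$ is the expected squared norm of the contribution of the noise to $\psi_n$. That contribution therefore tends to zero in probability. By Proposition 1(a), every subsequence has a further subsequence along which the data almost surely have trace $p$. Theorems 1 and 2 apply along it. By Proposition 2, and because $\sigma=\rho m$, their limits are deterministic and independent of the subsequence. This proves (i).

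*Result (ii).* Choose $\gamma<\gamma'<\sqrt{c'}<\sqrt c$, and put $t=L+2\gamma'\sqrt L$. We show that, with probability tending to one, some node satisfies
$$
\prod_{k\ne j}d(z_j,z_k)^2\le e^{-t}.\tag{6.3}
$$

Adding nodes only decreases these products. We may therefore replace the number of nodes by an independent Poisson variable of mean $(1-\epsilon)n$, which is at most $n$ with probability tending to one. The nodes then form a Poisson process.

Let $y_*$ maximize $2y^2\lambda(y)$, and fix $\epsilon$ and $r$ small. By (6.2), for large $n$ there are at least $c_1n$ disjoint pseudo-hyperbolic disks of radius $2r$, centred on $|z|=e^{-y_*/n}$, on which the intensity relative to the invariant measure lies between $c'$ and $c+1$. Here $c_1>0$ does not depend on $n$.

Fix one such disk $\Delta$, and let $\Delta'$ be the concentric disk of radius $r$. Call $a\in\Delta'$ *bad* if the product of $d(a,z)^2$ over the nodes $z\in\Delta\setminus\{a\}$ is at most $e^{-t}$.

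For fixed $a\in\Delta'$, the numbers $d(a,z)^2$ that lie in $(0,r^2)$ come from nodes in $\Delta$ and form a Poisson process of intensity at least $c'$. Thin it to intensity exactly $c'$. Given that it has $k$ points $u_i$, the variables $\log(r^2/u_i)$ are independent standard exponentials. If $t'=t+k\log r^2$ is positive, their sum exceeds $t'$ with probability at least $e^{-t'}(t')^{k-1}/(k-1)!$. Hence
$$
\mathbb P(a\text{ is bad})\ge e^{-c'r^2}\,e^{-t}\,\frac{(c')^k(t')^{k-1}}{k!\,(k-1)!}=:\pi_n.
$$
Take $k=\lfloor\sqrt{c'L}\rfloor$. Then $t'=L+O(\sqrt L)$, and Stirling's formula gives
$$
n\pi_n=\exp\big(2(\sqrt{c'}-\gamma')\sqrt L+O(\log L)\big).\tag{6.4}
$$

By Mecke's formula [16], the expected number of bad nodes in $\Delta'$ is the integral of $\mathbb P(a\text{ is bad})$ against the intensity. It is therefore at least $c'r^2\pi_n$.

The number $K$ of nodes in $\Delta$ is Poisson with bounded mean, so $\mathbb E[K\mathbf 1_{K>L}]\le n^{-2}$ for large $n$. It follows that
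$$
\mathbb P(\Delta'\text{ contains a bad node})\ge\frac{c'r^2\pi_n-n^{-2}}L.
$$
By (6.4), $n$ times this bound tends to infinity. The events for different disks are independent, so (6.3) holds for some node with probability tending to one.

Return to the $n$ original nodes, and let $j$ be the first index satisfying (6.3). By (6.1), for large $n$,
$$
\varepsilon_n^2\|\ell_j\|^2\ge y_-\,e^{2(\gamma'-\gamma)\sqrt L}\to\infty.
$$
Given the nodes and the other Gaussian variables, $\langle\psi_n,\ell_j\rangle/\|\ell_j\|$ equals $\varepsilon_n\|\ell_j\|G_j$ plus a constant. Since $G_j$ has a bounded density, $\|\psi_n\|\to\infty$ in probability. Finally,
$$
\|\psi_n\|\le\|g_n\|\le\|F\|+\big(E_n(M)+M^2\big)^{1/2},
$$
which proves (ii). ∎

**Remark 3.** The spread of the depths matters. If $y$ is constant, the two closest nodes are at angular distance of order $n^{-2}$ in probability. By (6.1), some $\|\ell_j\|^2$ is then at least of order $n$. The last step of the proof shows that any noise level with $\sqrt n\,\varepsilon_n\to\infty$ already makes the error diverge.

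## 7 Conclusions

For a layer of absolutely continuous mass whose data have a trace, exact interior measurements act in the limit as additional boundary measurements of weight $e^{2\rho}-1$. They use up a part $M_*^2$ of the constraint. Above this threshold only the density $\rho$ matters. Below it, under the assumptions of Theorem 2, the growth of the error distinguishes regular from random arrangements.

Several cases remain open. We have not treated the critical level $M=M_*$, nor the existence of the limit (5.4) at the exceptional levels. Assumption (3.1) excludes concentration of the interpolants on sets of vanishing measure. Finally, as in [4], we prescribed complex values. If only real parts are measured, the Blaschke factorization is lost, and we do not know which weights can replace $e^{2\rho}-1$.
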